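# On the number of resolvent evaluations needed for split equality with a finite family of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations are needed to solve a split equality problem with $n$ monotone equilibrium and fixed point constraints, when a solution lies in the unit ball and every residual must be at most $\varepsilon$. Our main result is a lower bound. In $\ell_2$, for small $\varepsilon$ and at least seven equilibrium problems on one of the two spaces, every randomized method needs at least a constant times $\sqrt n\,\varepsilon^{-2}\log^{-4}(1/\varepsilon)+n\varepsilon^{-2/3}$ evaluations. This bound is attained up to logarithms in Hilbert spaces when the fixed point mappings are nonexpansive. In $p$-uniformly convex and uniformly smooth spaces, for Bregman firmly nonexpansive mappings, large $n$ and a weaker notion of approximate solution, $O(n\log n\cdot\varepsilon^{-p/(p+1)})$ evaluations suffice. This is optimal in $\ell_p$ up to the logarithm.

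*AMS Mathematics Subject Classification (2010):* 47H09; 47J25; 65K15; 68Q25; 90C60.

*Key words and phrases:* split equality problem; generalized mixed equilibrium problem; resolvent; common fixed point; oracle complexity; $p$-uniformly convex space.

## 1. Introduction

Fix $p\ge2$. All spaces below are real, $p$-uniformly convex and uniformly smooth, and for Hilbert spaces we take $p=2$. We write $F(T)$ for the fixed point set of a mapping $T$.

On a nonempty closed convex set $C\subset E$, consider a continuous monotone mapping $\Phi:C\to E^*$, a proper lower semicontinuous convex function $\varphi$, and a bifunction $g$ of the type studied by Blum and Oettli [3]. That is, $g$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Put
$$G(x,y)=g(x,y)+\langle\Phi x,y-x\rangle+\varphi(y)-\varphi(x).\tag{1.1}$$
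The *generalized mixed equilibrium problem* asks for $x\in C$ with $\varphi(x)<\infty$ and $G(x,y)\ge0$ for all $y\in C$. Its solution set is written $EP(G)$.

Now take problems $G_1^1,\dots,G_1^N$ on $C\subset E_1$ and $G_2^1,\dots,G_2^M$ on $Q\subset E_2$, mappings $T:C\to C$ and $S:Q\to Q$, and bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$. Extending the split equality problem of Moudafi [11], Mewomo and Ogbuisi [10] seek $(x,y)$ such that
$$x\in F(T)\cap\bigcap_{i=1}^NEP(G_1^i),\qquad y\in F(S)\cap\bigcap_{j=1}^MEP(G_2^j),\qquad Ax=By.\tag{1.2}$$
This problem has $n=N+M+3$ constraints, and we denote its solution set by $\Omega$. The algorithm of [10] evaluates all $N+M$ resolvents in every iteration, and its convergence theorem gives no rate. This raises the question of how many evaluations a finite family really requires.

For one nonexpansive mapping in a Hilbert space, the answer is of order $1/\varepsilon$ [9, 12]. For $n$ mappings, evaluating all of them and taking an averaged step with the most violated one gives the elementary bound $O(n\varepsilon^{-2})$. Complexity results for finite sums of monotone operators [4, 18] concern the residual of the sum, and do not determine the cost of making each residual small. The closest earlier result concerns convex functions. It is due to Carmon, Jambulapati, Jin and Sidford [6] and to Asi and the same authors [1].

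**Theorem 1.1.** ([1, 6]) *Let $f_1,\dots,f_n$ be convex and $1$-Lipschitz on a Euclidean unit ball. A randomized method minimizes $\max_if_i$ to accuracy $\varepsilon$, with probability at least $1/2$, using $\varepsilon^{-2}+n\varepsilon^{-2/3}$ evaluations of individual functions and subgradients, up to logarithmic factors. In high dimension this is optimal up to such factors.*

We prove that equilibrium problems obey a different law. In infinite-dimensional Hilbert space, with $T$ and $S$ nonexpansive, the complexity of (1.2) is
$$\sqrt n\,\varepsilon^{-2}+n\,\varepsilon^{-2/3}\tag{1.3}$$
up to logarithms, provided that $\max\{N,M\}\ge7$ and $\varepsilon\le1/300$. The main point is the lower bound with the term $\sqrt n\,\varepsilon^{-2}$ (Theorem 3.1). It holds for all randomized methods, with no restriction on the points they evaluate. Theorem 3.2 shows that it is sharp.

The new term appears because the approximate fixed points of a nonexpansive mapping need not form a convex set. A mapping that moves two points of the unit ball by $\kappa$ may move their midpoint by about $\sqrt\kappa$. We use this to penalize averaging, which is the source of the exponent $2/3$. The displacement $\kappa$ would reveal which mapping imposes the penalty, so we hide that mapping among about $n$ decoys. The constraint on the norm of the solution then permits $\kappa\approx n^{-1/2}$.

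Outside Hilbert spaces we determine only the term that is linear in $n$ (Theorem 3.4). Our upper bounds do not cover all the Bregman strongly nonexpansive mappings $T,S$ allowed in [10].

Several tools are borrowed. Chains whose links belong to random members of the family come from [6], and shifts serve as hard nonexpansive mappings in [12]. The passage from zero-respecting to arbitrary methods follows the pattern of [5, 15]. The upper bounds use the weight doubling of Clarkson [7] and the outer approximations of Haugazeau [8] (see [2] for the Bregman version).

## 2. Preliminaries

Let $J$ be the derivative of $\frac1p\|\cdot\|^p$. It is uniformly continuous on bounded sets. The Bregman distance
$$\Delta_p(u,w)=\tfrac1p\|w\|^p-\tfrac1p\|u\|^p-\langle Ju,w-u\rangle$$
satisfies
$$\Delta_p(u,w)\ge\tau\|u-w\|^p\tag{2.1}$$
for some $\tau>0$ [16], with $\tau=1/2$ in Hilbert spaces. These facts carry over to $X=E_1\oplus_pE_2$. We put $K=C\times Q$.

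**Definition 2.1.** ([13]) A mapping $U$ is *Bregman firmly nonexpansive* if
$$\langle(Ju-JUu)-(Jw-JUw),\,Uu-Uw\rangle\ge0\quad\text{for all }u,w.\tag{2.2}$$

The resolvent $Res_G\,x$ is the point $z\in C$ with $G(z,y)+\langle Jz-Jx,y-z\rangle\ge0$ for all $y\in C$.

**Lemma 2.2.** ([13, 17]) *If $\varphi$ is real valued, then $Res_G$ is everywhere defined, single valued and Bregman firmly nonexpansive, and $F(Res_G)=EP(G)$. In a Hilbert space it is nonexpansive.*

If $\varphi$ takes the value $+\infty$, we assume that the resolvent is everywhere defined. The other assertions then follow from its definition and the monotonicity of $G$.

Each resolvent, and each of $T$ and $S$, defines a self-mapping $U_i$ of $K$ that leaves the other component unchanged. Its residual is $\mathrm{res}_i(u)=\|u-U_iu\|$. The last residual is $\mathrm{res}_n(x,y)=\|Ax-By\|$.

**Definition 2.3.** Problem (1.2) is *normalized* if $\|A\|,\|B\|\le1$ and $\Omega$ meets the closed unit ball of $X$. A point $u\in K$ is an *$\varepsilon$-solution* if $\mathrm{res}_i(u)\le\varepsilon$ for all $i$. It is an *$(\varepsilon,\delta)$-solution* if for each $i$ there is $w_i\in K$ with $\|u-w_i\|\le\varepsilon$ and $\mathrm{res}_i(w_i)\le\delta$.

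A *call* evaluates one resolvent, or one of $T,S,A,B,A^*,B^*$, at one point. A *method* knows the spaces and the sets $C,Q$. It chooses its calls and its output as measurable functions of a random seed and the earlier answers. Only calls are counted.

For mappings on $\mathbb R^s$, call a coordinate *active* if it was nonzero in an earlier answer. A method is *zero-respecting* if its queries and its output are supported on active coordinates.

**Lemma 2.4.** (Kirszbraun's theorem, see [14]) *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma reduces lower bounds to the zero-respecting case. Small coordinates have to be suppressed without destroying the common fixed point.

**Lemma 2.5.** *Let $(U_1,\dots,U_N)$ be a random family of nonexpansive self-mappings of $\mathbb R^s$. Assume that it takes finitely many values, each with a common fixed point $z$ of norm at most $1/4$. Suppose that every zero-respecting method with at most $q$ calls has probability at most $1/4$ of finding $\xi$ with $\max_i\|\xi-U_i\xi\|\le13\varepsilon$.*

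*Then for every method with at most $q$ calls there are monotone Lipschitz mappings $\Phi_1,\dots,\Phi_N:\ell_2\to\ell_2$, with a common zero in the unit ball and resolvents $R_i=(I+\Phi_i)^{-1}$, for which the method finds $x$ with $\max_i\|x-R_ix\|\le\varepsilon$ with probability less than $1/2$.*

*Proof.* Put $c=1/(4\sqrt{q+1})$ and $s'=s+q+1$. On $\mathbb R^{s'}$ define the nonexpansive mappings
$$\hat U_i(\xi,w_1,\dots,w_{q+1})=(U_i\xi,c,w_1,\dots,w_q).$$
Let $\hat z=(z,c,\dots,c)$, so that $\|\hat z\|\le1/2$. If the last coordinate of $\hat\xi\in\mathbb R^{s'}$ is zero, then
$$\|\hat U_i\hat\xi-\hat z\|^2\le\|\hat\xi-\hat z\|^2-c^2.\tag{2.3}$$

Let $\eta=\min\{c^2,\varepsilon\}/\sqrt{s'}$. For $x\in\ell_2$ let $x^\circ$ be its projection onto the unit ball. Obtain $\Theta x$ from $x^\circ$ by replacing each coordinate $t$ with $\operatorname{sgn}(t)(|t|-\eta)_+$. Then $\Theta$ is nonexpansive, and $\Theta x$ has at most $\eta^{-2}$ nonzero coordinates.

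Choose, independently of everything else, a uniformly random injection of the $s'$ coordinates into $\{1,\dots,s''\}$, where $s''>s'+4(q+1)s'\eta^{-2}$. Let $\iota:\mathbb R^{s'}\to\ell_2$ be the induced isometry and $\zeta=\iota\hat z$. Since $\|\Theta x\|\le\|x^\circ\|$ and $\|\Theta x-x^\circ\|_\infty\le\eta$,
$$\|\Theta x-\zeta\|^2\le\|x^\circ-\zeta\|^2+2\eta\|\zeta\|_1\le\|x^\circ-\zeta\|^2+c^2.$$
Let $Z$ be the set of $x$ for which the last coordinate of $\iota^*\Theta x$ is zero. On $Z$ define $W_i=\iota\hat U_i\iota^*\Theta$. By (2.3),
$$\|W_ix-\zeta\|\le\|x^\circ-\zeta\|\le\|x-\zeta\|,\qquad x\in Z.\tag{2.4}$$
As $\eta<c$, we have $\zeta\notin Z$. Set $W_i\zeta=\zeta$. By (2.4) and Lemma 2.4, $W_i$ extends to a nonexpansive mapping of $\ell_2$.

The mapping $R_i=\frac23I+\frac13W_i$ is firmly nonexpansive. It is a bijection with Lipschitz inverse, because $I-R_i$ is a strict contraction. Hence $\Phi_i=R_i^{-1}-I$ is monotone and Lipschitz, and $\Phi_i\zeta=0$. A call to $R_i$ is equivalent to a call to $W_i$.

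Suppose that $x\in Z$ and $\|x-R_ix\|\le\varepsilon$, that is, $\|x-W_ix\|\le3\varepsilon$. If $x=(1+t)x^\circ\neq x^\circ$, then $\|x^\circ\|=1$, and (2.4) and convexity give
$$3\varepsilon\ge\|x-\zeta\|-\|x^\circ-\zeta\|\ge t\,\frac{\langle x^\circ,x^\circ-\zeta\rangle}{\|x^\circ-\zeta\|}\ge\frac t3.$$
So $\|x-x^\circ\|\le9\varepsilon$ in all cases, and $\hat\xi=\iota^*\Theta x$ satisfies
$$\|\hat\xi-\hat U_i\hat\xi\|\le\eta\sqrt{s'}+9\varepsilon+3\varepsilon\le13\varepsilon.\tag{2.5}$$

Now simulate the given method. When it calls $W_i$ at $x$, delete the inactive coordinates of $\iota^*\Theta x$ and answer by applying $\iota\hat U_i$ to the result. Convert the final output by the same deletion. On the first $s$ coordinates this is a zero-respecting method for $(U_i)$, with $\iota$ as part of its seed.

The simulation uses $\iota$ only on active coordinates. Conditionally on the past, each inactive coordinate therefore has a uniform position among at least $s''-s'$ places. The probability that a nonzero entry is ever deleted is at most $(q+1)s'\eta^{-2}/(s''-s')<1/4$.

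Suppose that no such deletion occurs. The coordinate $w_{q+1}$ cannot become active in $q$ calls, so all queries and the output lie in $Z$, and the simulation is the true run. By (2.5) and the hypothesis, the average success probability is less than $1/4+1/4$. The same is then true for some value of the family and of $\iota$. □

The decoy and the mapping it hides are as follows.

**Lemma 2.6.** *Let $0<\kappa\le\pi/4$. There are nonexpansive mappings $\Psi_0:\mathbb R^2\to\mathbb R^2$ and $\Psi_1:\mathbb R^2\to\mathbb R^3$, vanishing at the origin, such that*

*(i) $\Psi_1(a,0)=(\Psi_0(a,0),0)$ for all $a$;*

*(ii) $\Psi_0(h,h\tan\kappa)=(h,h\tan\kappa)$ and $\Psi_1(h,h)=(h,h,0)$ for $h>0$;*

*(iii) for $0<b<a$, the third coordinate of $\Psi_1(a,b)$ is at least $\sqrt{\kappa/2}\,\min\{b,a-b\}$.*

*Proof.* Write $(a_+,b_+)=\rho(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/2$. Put $\Psi_0(a,b)=\rho(\cos\kappa,\sin\kappa)$, which is nonexpansive. Put $\Psi_1(a,b)=\rho\,\gamma(\theta)$, where $\gamma(\theta)$ is the point of the unit sphere with
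$$\text{longitude }\ \kappa+(1-4\kappa/\pi)\theta,\qquad\text{latitude }\ \sqrt\kappa\,\min\{\theta,\pi/4-\theta\}.$$
The squared speed of $\gamma$ is at most $(1-4\kappa/\pi)^2+\kappa\le1$. So the angle between $\gamma(\theta)$ and $\gamma(\theta')$ is at most $|\theta-\theta'|$, and $\Psi_1$ is nonexpansive by the law of cosines.

Assertions (i) and (ii) follow by substitution. For (iii), use $\sin(\sqrt\kappa\,t)\ge\sqrt\kappa\sin t$ on $[0,\pi/2]$, together with $\rho\sin\theta=b$ and $\rho\sin(\pi/4-\theta)=(a-b)/\sqrt2$. □

We turn to the tools for the upper bounds, and assume that (1.2) is normalized. For a closed convex set $P$ with $\Omega\subset P\subset K$, let $u_P$ be its point of least norm. Put $e(P)=\|u_P\|^p/(p\tau)$, which is at most $1/(p\tau)$. If $P'\subset P$, then $\langle Ju_P,u_{P'}-u_P\rangle\ge0$, and so
$$\|u_{P'}-u_P\|^p\le\tau^{-1}\Delta_p(u_P,u_{P'})\le e(P')-e(P).\tag{2.6}$$

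A *test of depth $r$* is a deterministic procedure applied at a point $u\in K$. It either *passes*, or it *fails* and returns a closed half-space $H\supset\Omega$ with $\Delta_p(u,w)\ge\tau r^p$ for all $w\in H$. If a test fails at $u_P$, then (2.6) gives $e(P\cap H)\ge e(P)+r^p$.

Let $\Sigma$ be a set of $\sigma$ positive integers containing $1$, and let $m\ge1$ be an integer. Suppose that a test $(i,\lambda)$ of depth $r$ is given for every $i\le n$ and $\lambda\in\Sigma$. Put
$$D=n^{1/p}r,\qquad\Gamma=2n\big(\lceil4\log n\rceil+22\sigma\big).$$
A *phase* starts from a set $P$ and weights $\omega_{i,\lambda}=1$, and has $2m\Gamma$ steps. In step $t$ we put $u_t=u_P$ and, for each $\lambda\in\Sigma$, do the following with independent random choices.

1. With probability $1/\lambda$, draw $i$ with probability proportional to $\omega_{i,\lambda}$ and run test $(i,\lambda)$ at $u_t$. If it fails, replace $P$ by $P\cap H$.
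2. With probability $1/(n\lambda)$, run all $n$ tests $(i,\lambda)$ at $u_t$ and double the weights of those that fail.

The phase is *abandoned* after the first step at which $e(P)$ has grown by at least $D^p$ since the phase began. If this never happens, split the steps into $2m$ consecutive blocks of length $\Gamma$. Select the $m$ blocks over which $e(P)$ grows least, and return the mean $\bar u$ of their points $u_t$.

**Lemma 2.7.** *With probability at least $3/4$, the phase is abandoned or the following holds. The points $u_t$ are within $D$ of each other, and for each $i$ there is a probability vector $\mu$ on the steps such that*

*(i) $\|\bar u-\sum_t\mu_tu_t\|\le Dm^{-1-1/p}$;*

*(ii) test $(i,1)$ passes at $u_t$ whenever $\mu_t>0$;*

*(iii) $\mu\{t:\text{test }(i,\lambda)\text{ fails at }u_t\}\le\lambda/m$ for all $\lambda\in\Sigma$.*

*The expected number of tests run with second index $\lambda$ is at most $4m\Gamma/\lambda$.*

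*Proof.* Each step runs $2/\lambda$ such tests on average, which gives the last assertion.

Fix $\lambda$. Let $\pi_t$ be the weighted fraction of the tests $(i,\lambda)$ that fail at $u_t$, with the weights held at the start of step $t$. Operation 1 meets at most $n$ failures for this $\lambda$, since each raises $e(P)$ by at least $r^p$. Hence $\mathbb E\sum_t\pi_t/\lambda\le n$. Let $Y_\lambda$ be the sum of $\pi_t$ over the steps at which operation 2 is performed. Then $\mathbb EY_\lambda\le1$, and the final total weight is at most $n\exp(Y_\lambda)$.

Let $k_{i,\lambda}$ count the steps at which test $(i,\lambda)$ fails at $u_t$, whether or not it is run. The process
$$\omega_{i,\lambda}^{-1}\Big(1-\frac1{2n\lambda}\Big)^{-k_{i,\lambda}}$$
is a martingale of mean $1$. By Markov's inequality, with probability at least $3/4$ all these martingales end below $8n\sigma$ and all $Y_\lambda$ are at most $8\sigma$. On this event
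$$k_{i,\lambda}\le2n\lambda\big(\log(8n^2\sigma)+8\sigma\big)\le\lambda\Gamma/2.\tag{2.7}$$

Suppose also that the phase is not abandoned. By (2.6), the points $u_t$ are within $D$ of each other, and each selected block has diameter at most $Dm^{-1/p}$. Fix $i$ and start from the uniform distribution on the $m\Gamma$ selected steps. By (2.7), test $(i,1)$ fails at no more than $\Gamma/2$ steps. Move the mass of each failing step to a passing step of the same block, using distinct targets. The resulting $\mu$ satisfies (i) and (ii). Since $\mu_t\le2/(m\Gamma)$, assertion (iii) follows from (2.7). □

**Lemma 2.8.** *Let $X$ be a Hilbert space, $U:K\to K$ nonexpansive, $u\in K$ and $\lambda\ge1$. With $O(\lambda\log2\lambda)$ evaluations of $U$ one finds $w\in K$ such that $v=w-Uw$ satisfies $\|u-w-\lambda v\|\le\frac12\|u-w\|$.*

*Proof.* Iterate the contraction $w\mapsto(u+\lambda Uw)/(1+\lambda)$ from $w_0=u$. Let $w^*$ be its fixed point and $d=\|u-w^*\|$. For $j=\lceil(1+\lambda)\log(8+8\lambda)\rceil$, both $w_j$ and $w_{j+1}$ are within $d/(8+8\lambda)$ of $w^*$. Thus
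$$\|u-w_j-\lambda(w_j-Uw_j)\|=(1+\lambda)\|w_{j+1}-w_j\|\le d/4,$$
while $\|u-w_j\|\ge d/2$. Take $w=w_j$. □

## 3. Main Results

**Theorem 3.1.** *Let $N\ge7$, $0<\varepsilon\le1/300$ and $C=E_1=\ell_2$. Suppose that a method makes at most $q$ calls and finds an $\varepsilon$-solution of every normalized problem (1.2) with probability at least $1/2$. Then*
$$q\ge c\left(\frac{\sqrt N}{\varepsilon^2\log^4(1/\varepsilon)}+\frac N{\varepsilon^{2/3}}\right),$$
*where $c>0$ is absolute. This holds even if the method has to succeed only when $G_1^i(x,y)=\langle\Phi_ix,y-x\rangle$ with $\Phi_i$ monotone and Lipschitz, $G_2^j=0$, $T=S=I$ and $A=B=0$.*

*Proof.* We construct a random family to which Lemma 2.5 applies. Put
$$\nu=\lfloor(N-1)/3\rfloor\ge2,\qquad\kappa=\nu^{-1/2},\qquad\varepsilon'=13\varepsilon,\qquad\beta=3\varepsilon'\nu^{1/4}.$$

**Step 1: the family.** Take a complete binary tree with $d\ge1$ levels, and put $k=2^{d+1}-2$ and $h=4d\beta$. Traverse the tree depth first, and number from $1$ to $k$ the moments at which a node is entered or left. Node $v$ is entered at $a(v)$ and left at $b(v)$. Each number is an endpoint of exactly one node, and the intervals $[a(v),b(v)]$ are nested or disjoint. Put
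$$\ell_v=b(v)-a(v),\qquad L_v=16d\,\ell_v.$$
Summing level by level gives $\sum_v\ell_v\le d(k-1)$.

There are three kinds of coordinates:

- the *main coordinates* $x_1,\dots,x_k$;
- a *flag* $f_v$ for each node $v$;
- a *line* $(y_1,\dots,y_{L_v})$ for each pair $(v,i)$ with $1\le i\le\nu$.

For each *link* $j=1,\dots,k-1$ choose an owner $o(j)$, uniformly from $\{1,\dots,\nu\}$ if $j$ is odd and from $\{\nu+1,\dots,2\nu\}$ if $j$ is even. For each node choose an index $i(v)$ uniformly from $\{1,\dots,\nu\}$. All choices are independent.

We define $3\nu+1$ mappings and add identities to reach $N$. Coordinates that are not mentioned are unchanged, and primes denote new values.

- $U_0$ sets $x_1'=h$ and sets every flag to $0$.
- $U_i$, for $1\le i\le2\nu$, swaps $x_j$ and $x_{j+1}$ for every $j$ with $o(j)=i$.
- $V_i$, for $1\le i\le\nu$, acts separately for each node $v$ on the coordinates $x_a,x_b,f_v$ and the line $(v,i)$, where $a=a(v)$, $b=b(v)$ and $L=L_v$. It shifts the line by $y_{l+1}'=y_l$ for $l<L$, and sets

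$$\begin{cases}(x_a',y_1')=\Psi_0(x_a,y_L),& i\ne i(v),\\[2pt] (x_a',y_1',f_v')=\Psi_1(x_a,x_b),\quad x_b'=y_L,& i=i(v).\end{cases}\tag{3.1}$$

Each input coordinate is used at most once, so all these mappings are nonexpansive. By Lemma 2.6(i),
$$\text{the two rules in (3.1) agree when }x_b=y_L=f_v=0.\tag{3.2}$$

Let $z$ equal $h$ on the main coordinates and on the lines $(v,i(v))$, equal $h\tan\kappa$ on the other lines, and vanish on the flags. It is a common fixed point by Lemma 2.6(ii). Since $\nu\tan^2\kappa\le16/\pi^2<2$, we have $\|z\|^2\le h^2(k+3\sum_vL_v)\le49d^2kh^2$. That is,
$$\|z\|\le84\,d^2\sqrt k\,\nu^{1/4}\varepsilon'.\tag{3.3}$$

**Step 2: a point moved by at most $\varepsilon'$ by every mapping has $x_k>0$.** At such a point,
$$x_1\ge h-\varepsilon',\qquad|x_{j+1}-x_j|\le\varepsilon'\le\beta/3,\qquad|f_v|\le\varepsilon'.$$
Considering $V_{i(v)}$, we see that the third coordinate of $\Psi_1(x_{a(v)},x_{b(v)})$ is at most $2\varepsilon'$. Lemma 2.6(iii) gives
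$$\min\{x_{b(v)},\ x_{a(v)}-x_{b(v)}\}\le\beta.\tag{3.4}$$

We claim that if $v$ has height $t$ and $x_{a(v)}\ge(2t+3)\beta$, then $x_{b(v)}\ge x_{a(v)}-\beta$. For a leaf, $t=0$ and $b(v)=a(v)+1$, so the claim is clear.

For $t\ge1$, the interval of $v$ consists of a link, the first child, a link, the second child and a final link. The first child starts at a value at least $x_{a(v)}-\beta/3$, so the induction hypothesis applies to it. The second child then starts at a value at least $x_{a(v)}-5\beta/3\ge(2t+1)\beta$, so the hypothesis applies again. Hence $x_{b(v)}\ge x_{a(v)}-3\beta>\beta$, and (3.4) proves the claim.

The root has height $d-1$, and $x_1\ge4d\beta-\beta/3\ge(2d+1)\beta$. Therefore $x_k>0$.

**Step 3: a zero-respecting method activates $x_k$ within $\nu k/64$ calls with probability at most $1/4$.** Fix the seed. Call the largest index of an active main coordinate the *front*, and let $t_j$ be the first time at which it is at least $j$.

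The lines of a node $v$ are inactive up to time $t_{a(v)}$. After $l$ further calls to $V_i$, only the first $l$ coordinates of line $(v,i)$ can be active. The front first appears at $1$, through a call to $U_0$, and afterwards it can move in only two ways:

- from $j$ to $j+1$ *through link $j$*, by a call to $U_{o(j)}$;
- from a position in $[a(v),b(v))$ to $b(v)$ *through node $v$*, which takes more than $L_v$ calls to $V_{i(v)}$ after time $t_{a(v)}$.

Call link $j$ *quick* if the front moves through it and $t_{j+1}-t_j\le\nu/16$. Call node $v$ *quick* if the front moves through it and $t_{b(v)}-t_{a(v)}\le\nu\ell_v$.

Fix all random choices except $o(j)$, and compare the run with the one in which link $j$ has no owner. The two runs agree up to the first call to $U_{o(j)}$ after time $t_j$. If the link is quick, then $U_{o(j)}$ is one of the at most $\nu/16$ mappings called just after $t_j$ in the comparison run. That run does not depend on $o(j)$. So the link is quick with probability at most $1/16$.

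Next fix all choices except $i(v)$, and compare with the run in which every $V_i$ uses the first rule of (3.1) at $v$. In that run $f_v$ is never active. Suppose that in the true run the front moves through $v$. Before this move $x_{b(v)}$ is inactive. Moreover, no earlier query to $V_{i(v)}$ has $y_L\ne0$ on the line $(v,i(v))$, since that would have activated $x_{b(v)}$. By (3.2), the two runs agree up to and including the query that causes the move.

If $v$ is quick, then in the comparison run $V_{i(v)}$ receives more than $L_v$ of the $\nu\ell_v$ calls following $t_{a(v)}$. At most $\nu\ell_v/L_v$ indices have this property. So $v$ is quick with probability at most $1/(16d)$.

Let $Y$ be the number of quick links plus the sum of $\ell_v$ over the quick nodes. Then $\mathbb EY\le(k-1)/8$, so $Y<(k-1)/2$ with probability at least $3/4$.

Suppose that the front reaches $k$, and trace it backwards. From $j+1$ go to $j$ if the front arrived through link $j$. From $b(v)$ go to $a(v)$ if it arrived through $v$. In the second case the front did visit $a(v)$, because a move that skips $a(v)$ goes through an ancestor of $v$ and also skips $b(v)$. This divides $[1,k]$ into consecutive links and node intervals. Each piece $[j,j']$ that is not quick has $t_{j'}-t_j>\nu(j'-j)/16$. If $Y<(k-1)/2$, it follows that $t_k>\nu(k-1)/32\ge\nu k/64$.

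**Step 4: choice of parameters.** If $\|z\|\le1/4$, then Steps 2 and 3 and Lemma 2.5 give $q>\nu k/64$. By (3.3), this applies when
$$kd^4\le\Lambda:=(336\,\varepsilon')^{-2}\nu^{-1/2}.$$
If $\Lambda\ge2$, take the largest admissible $d$. Then $d=O(\log(1/\varepsilon))$ and $(2k+2)(d+1)^4>\Lambda$. So $q$ is at least a constant times $\sqrt N\varepsilon^{-2}\log^{-4}(1/\varepsilon)$.

For the second term, discard the tree, the flags and the lines, and put $V_i=I$. Take $k=\lfloor(8\varepsilon')^{-2/3}\rfloor\ge2$ and $h=2k\varepsilon'$. Then $\|z\|=h\sqrt k\le1/4$, and a point as in Step 2 has $x_k\ge h-k\varepsilon'>0$. Step 3 applies with links alone. So $q$ is at least a constant times $N\varepsilon^{-2/3}$.

Finally, if $\Lambda<2$, then $\sqrt N\varepsilon^{-2}=O(N)$, and the second bound implies the first. □

For the upper bounds we use the following *coupling test* as test $(n,\lambda)$, for every $\lambda$. Write $\mathbf L(x,y)=Ax-By$, so that $\|\mathbf L\|\le2$. The test passes at $u$ if $\|\mathbf Lu\|\le2r$. Otherwise it returns $H=\{w:\langle J\mathbf Lu,\mathbf Lw\rangle\le0\}$. Every $w\in H$ has $\|u-w\|\ge\|\mathbf Lu\|/2>r$, so the test has depth $r$ by (2.1). It costs at most four calls.

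In Hilbert spaces, test $(i,\lambda)$ with $i<n$ computes $w$ and $v$ from Lemma 2.8 for the mapping $U_i$. It passes if $\|u-w\|\le2r$, and then
$$\|w-U_iw\|\le3r/\lambda.\tag{3.5}$$
Otherwise it returns $H=\{z:\langle v,z-w\rangle\le0\}$, which contains $F(U_i)$ because $I-U_i$ is monotone. The angle between $v$ and $u-w$ is at most $\pi/6$, so $H$ has distance at least $r$ from $u$.

**Theorem 3.2.** *Let $E_1,E_2,E_3$ be Hilbert spaces, let $T,S$ be nonexpansive, let (1.2) be normalized, and let $0<\varepsilon<1$. Starting from $P=K$, run successive phases with the tests above, checking each returned point, until an $\varepsilon$-solution is found. Choose*

*(i) $r=\min\{\varepsilon/30,n^{-1/2}\}$, so that $D=r\sqrt n\le1$;*

*(ii) $m=2^{\sigma-1}$ and $\Sigma=\{1,2,4,\dots,m\}$, where $\sigma$ is the least positive integer with $m\ge540\,\sigma rD\varepsilon^{-2}$ and $m\ge(6D/\varepsilon)^{2/3}$.*

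*Then the method stops almost surely, and its expected number of calls is*
$$O\Big(\big(\sqrt n\,\varepsilon^{-2}+n\,\varepsilon^{-2/3}\big)\log^4(n/\varepsilon)\Big).$$
*For any sequence $\varepsilon_j\to0$, the outputs almost surely converge strongly to the point of least norm in $\Omega$.*

*Proof.* We first show that a point $\bar u$ with the properties in Lemma 2.7 is an $\varepsilon$-solution. Parts (i) and (ii) of that lemma give $\|\mathbf L\bar u\|\le2r+2Dm^{-3/2}\le\varepsilon$.

Fix $i<n$ and its vector $\mu$. When $\mu_t>0$, let $\lambda_t$ be the largest $\lambda\in\Sigma$ for which test $(i,\lambda)$ passes at $u_t$. Let $w_t$ be the point produced by that test, and $v_t=w_t-U_iw_t$. If $\lambda_t=\lambda<m$, then test $(i,2\lambda)$ fails at $u_t$. Hence $\mu\{t:\lambda_t=\lambda\}\le2\lambda/m$, and this is trivial for $\lambda=m$. By (3.5),
$$\sum_t\mu_t\|v_t\|\le6\sigma r/m\le6r.$$
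Put $\bar w=\sum_t\mu_tw_t$, $\bar v=\sum_t\mu_tv_t$ and $v=\bar w-U_i\bar w$. We have $\|w_t-\bar w\|\le D+4r\le5D$. Nonexpansiveness gives $\frac12\|v-v_t\|^2\le\langle v-v_t,\bar w-w_t\rangle$. Averaging, we obtain
$$\tfrac12\|v-\bar v\|^2\le\sum_t\mu_t\langle v_t,w_t-\bar w\rangle\le30\,\sigma rD/m.$$
Since $\|\bar u-\bar w\|\le2r+Dm^{-3/2}$ and $I-U_i$ is $2$-Lipschitz,
$$\|\bar u-U_i\bar u\|\le10r+\sqrt{60\,\sigma rD/m}+2Dm^{-3/2}\le\varepsilon.$$

Thus, conditionally on the past, each phase is abandoned or ends the run with probability at least $3/4$. As $e(P)\le1$, at most $D^{-2}$ phases are abandoned. The expected number of phases is therefore $O(D^{-2})$.

A test $(i,\lambda)$ costs $O(\lambda\sigma)$ calls, so a phase and its check cost $O(m\Gamma\sigma^2)$ calls in conditional expectation. Since $D/\varepsilon\ge1/30$,
$$\sigma=O(\log(2/\varepsilon)),\qquad\Gamma=O(n\log(n/\varepsilon)),\qquad m=O\big(\sigma rD\varepsilon^{-2}+(D/\varepsilon)^{2/3}\big).$$
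The expected total is therefore
$$O\Big(\big(\sqrt n\,\varepsilon^{-2}+nD^{-4/3}\varepsilon^{-2/3}\big)\log^4(n/\varepsilon)\Big).$$
The second term equals $n\varepsilon^{-2/3}$ if $D=1$, and is $O(n^{1/3}\varepsilon^{-2})$ otherwise. This proves the bound.

Let $z^*$ be the point of least norm in the closed convex set $\Omega$. Every $u_t$, and hence every output, has norm at most $\|z^*\|$. As $\varepsilon_j\to0$, all weak cluster points of the outputs lie in $\Omega$, by the demiclosedness principle and the weak continuity of $\mathbf L$. They must therefore equal $z^*$, and the norm bound makes the convergence strong. □

**Corollary 3.3.** *Let $E_1=E_2=E_3=\ell_2$, $\max\{N,M\}\ge7$ and $0<\varepsilon\le1/300$. For normalized problems (1.2) with $T,S$ nonexpansive, the worst-case number of calls needed to find an $\varepsilon$-solution with probability $1/2$ equals (1.3), up to a factor $O(\log^4(n/\varepsilon))$ in either direction. The same holds for finding $x$ with $\max_i\|x-U_ix\|\le\varepsilon$, given $n\ge7$ nonexpansive self-mappings of $\ell_2$ with a common fixed point in the unit ball.*

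*Proof.* For the lower bounds, apply Theorem 3.1 to the larger family and recall that resolvents are nonexpansive. For the upper bounds, stop the method of Theorem 3.2 at twice the bound on its expected cost. Its proof used no property of the $U_i$ other than nonexpansiveness. □

**Theorem 3.4.** *(a) Let $E_1,E_2,E_3$ be $p$-uniformly convex and uniformly smooth, and let $\delta>0$. There is $n_0$, depending only on $\delta$, $p$ and the spaces, with the following property. For $n\ge n_0$ and $0<\varepsilon<1$, a method with $O(n\log n\cdot\varepsilon^{-p/(p+1)})$ calls finds, with probability at least $1/2$, an $(\varepsilon,\delta)$-solution of every normalized problem (1.2) in which $T,S$ are Bregman firmly nonexpansive. The implied constant depends only on $p$ and $\tau$.*

*(b) If $C=E_1=\ell_p$, $0<\delta\le\varepsilon\le1/16$ and $N\ge\varepsilon^{-p/(p+1)}$, then every method with this guarantee needs at least $cN\varepsilon^{-p/(p+1)}$ calls, where $c>0$ is absolute.*

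*Proof.* (a) Take $\Sigma=\{1\}$. For $i<n$, let the test pass at $u$ if $\|u-U_iu\|\le r$, and otherwise return
$$H=\{w:\langle Ju-JU_iu,w-U_iu\rangle\le0\}.$$
For every $u\in K$ this set contains $\Omega$, by (2.2). Expanding the definition of $\Delta_p$ gives
$$\Delta_p(u,w)\ge\Delta_p(u,U_iu)+\Delta_p(U_iu,w),\qquad w\in H.$$
So the test has depth $r$. Taking $w\in\Omega$ with $\|w\|\le1$ also shows that, for $\|u\|\le1$, the norm of $U_iu$ is bounded in terms of $p$ and $\tau$.

Run one phase from $P=K$, with $D^p=2/(p\tau)$, $r=Dn^{-1/p}$ and $m=\lceil(D/\varepsilon)^{p/(p+1)}\rceil$. It cannot be abandoned. On the event of Lemma 2.7, fix $i$ and put $w=\sum_t\mu_tu_t$. Then $\|\bar u-w\|\le\varepsilon$. If $i=n$, we have $\mathrm{res}_n(w)\le2r$. If $i<n$, put $v=Jw-JU_iw$ and $v_t=Ju_t-JU_iu_t$. By (2.1) and (2.2),
$$\tau\|w-U_iw\|^p\le\langle v,w-U_iw\rangle\le\sum_t\mu_t\big(\langle v,u_t-U_iu_t\rangle+\langle v_t,U_iu_t-U_iw\rangle\big).$$
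All points here lie in a fixed ball, and $\|u_t-U_iu_t\|\le r$ when $\mu_t>0$. By the uniform continuity of $J$, the right side tends to $0$ with $r$, uniformly over all problems. Hence $\mathrm{res}_i(w)\le\delta$ for all $i$ once $n\ge n_0$.

The expected cost is $O(mn\log n)$. Stopping at four times this bound lowers the success probability by at most $1/4$.

(b) Put $k=\lfloor(16\varepsilon)^{-p/(p+1)}\rfloor$, so that $1\le k\le N/2$. Let $h=k^{-1/p}$ and $\eta=h/(4k)$. For indices $s_1<\dots<s_k$ to be chosen, define
$$H_j=\{x\in\ell_p:x(s_{j-1})-x(s_j)\le\eta\},\qquad1\le j\le k,$$
where $x(s_0)$ means $h$. Each $H_j$ contains the unit vector equal to $h$ at $s_1,\dots,s_k$ and to $0$ elsewhere.

Choose distinct owners $o(1),\dots,o(k)$ uniformly in $\{1,\dots,N\}$. Problem $o(j)$ has $g=\Phi=0$ and has the indicator function of $H_j$ as $\varphi$. Its resolvent is the Bregman projection onto $H_j$. All other data are trivial. An $(\varepsilon,\delta)$-solution has its first component within $2\varepsilon$ of every $H_j$, so
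$$x(s_k)\ge h-k(\eta+4\varepsilon)\ge h/2>\eta/2.\tag{3.6}$$

Consider a method with at most $Nk/32$ calls. Put $t_0=0$, and let $t_j$ be the time of the first call to $o(j)$ after $t_{j-1}$. Simulate the run, treating resolvent $o(j)$ as the identity before time $t_j$.

The queries up to time $t_j$, and the output if $t_j=\infty$, are finitely many random elements of $\ell_p$ that do not depend on $s_j,\dots,s_k$. We can therefore choose $s_1,\dots,s_k$ successively so that, outside an event of probability less than $1/4$, these elements satisfy $|x(s_j)|\le\eta/2$ for every $j$. Outside that event, a call to $o(j)$ before $t_j$ occurs no later than $t_{j-1}$, so its query lies in $H_j$. The simulation is then the true run, and by (3.6) success requires $t_k\le Nk/32$.

Given the seed and $o(1),\dots,o(j-1)$, the owner $o(j)$ is uniform among at least $N/2$ indices, and the simulated answers before $t_j$ do not depend on it. So the event $t_j<\infty$, $t_j-t_{j-1}\le N/16$ has probability at most $1/8$. If $t_k\le Nk/32$, at least $k/2$ of these events occur, which has probability at most $1/4$. The success probability is thus less than $1/2$ on average, and hence for some choice of owners. □

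We do not know the analogue of the term $\sqrt n\,\varepsilon^{-2}$ in $\ell_p$ for $p>2$, or the exact logarithmic factors in Corollary 3.3.

## 4. Numerical Example

The following values come directly from the formulas above and involve no computer experiments.

**Example 4.1.** In $\mathbb R^{100}$, take the projections onto $\{x_1=0.1\}$ and onto $\{x_j=x_{j+1}\}$ for $1\le j\le99$. The point of least norm satisfying the first $t$ constraints has $t$ coordinates equal to $0.1$, followed by zeros. For $t\le99$ its largest residual is $0.1/\sqrt2\approx0.071$. The mean of these $99$ points has coordinates $0.1(100-j)/99$, and its largest residual is about $0.00071$. This is the gain from averaging used in Lemma 2.7.

The mapping $\Psi_1$ detects such slowly decreasing vectors. For $\nu=10^4$, a node with end values $0.1$ and $0.05$ produces a flag of at least $0.0035$, however far apart its endpoints are. A node with end values $0.1$ and $0$ produces no flag, and $\Psi_1$ then agrees with its decoys.

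**Example 4.2.** Let $n=\varepsilon^{-a}$. The table gives the exponent of $1/\varepsilon$ in the number of calls, ignoring logarithms.

| $a$ | $1$ | $4/3$ | $2$ | $8/3$ |
|---|---|---|---|---|
| Elementary bound $n\varepsilon^{-2}$ | $3$ | $10/3$ | $4$ | $14/3$ |
| Equilibrium problems (Corollary 3.3) | $5/2$ | $8/3$ | $3$ | $10/3$ |
| Convex functions (Theorem 1.1) | $2$ | $2$ | $8/3$ | $10/3$ |

The exponent for equilibrium problems exceeds the one for convex functions exactly when $0<a<8/3$.
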